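# Continuous Adversarial Training with a Learned Embedding: Order-Optimal Robust Generalization via In-context Learning Theory

Claude

*Autonomous unpublished manuscript*

## Abstract

Continuous adversarial training (CAT) defends language models by perturbing their token embeddings. Fu and Wang (2026) studied CAT for linear transformers on in-context regression and bounded the robust risk in terms of the singular values of the trained embedding. Their bound leaves these singular values undetermined and never falls below the risk of predicting zero. We determine what training does to the embedding and prove matching upper and lower bounds. With a log-determinant penalty of any positive weight and an explicit perturbation radius, gradient flow converges from almost every initialization to a model whose robust risk is at most four times the optimum of the architecture. The factor is independent of the dimensions, the covariance, the context length and the attack. Without the penalty, early stopping attains the same factor in the large-radius limit, whereas training to convergence removes the entire robustness gain. For a frozen embedding of condition number $\kappa$, the worst-case loss of optimality is $(\kappa+\kappa^{-1})^2/4$, up to a factor of two.

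## 1 Introduction

Adversarial training (AT; Madry et al., 2018) is expensive for large language models (LLMs), because it requires a search over discrete prompts. Continuous AT (CAT; Xhonneux et al., 2024) replaces this search by gradient steps on token embeddings. The model is therefore attacked in one space during training and in another at test time, and the map between the two spaces may itself be trained.

Fu and Wang (2026) modeled this situation with a linear transformer that has an embedding matrix $W^E\in\mathbb R^{d\times d_0}$. They train it on a surrogate AT loss with radius $\epsilon$, and test it against an attack that moves the last $M$ of $N$ in-context inputs by at most $\rho$. Their main result (Theorem 2 there) reads

$$
\mathcal R^{\rm adv}_{\rho,M}(\theta_*)\le \mathcal O\Big(\frac{(1+M\rho^2/N^2)\sum_{i=1}^d\sigma_i(W^E_*)^4}{\sigma_{\min}(W^E_*)^4+\epsilon^4}\Big)+\mathcal O(1). \tag{1}
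$$

The matrix $W^E_*$ is not identified, and there is no lower bound. Moreover, the $\mathcal O(1)$ term equals twice the risk of the zero predictor, so Eq. (1) cannot certify that anything has been learned. This leaves a question: ***when the embedding is trained too, how close does embedding-space AT come to the best possible input-space robustness?***

Our main result, Theorem 1, answers it up to a factor of four. After adding a penalty on the embedding, the model found by gradient flow satisfies

$$
\mathcal R^{\rm adv}_{\rho,M}(\theta_\infty)\le 4\inf_\theta\mathcal R^{\rm adv}_{\rho,M}(\theta)\asymp\sum_{j>d}\lambda_j+\sum_{j\le d}\min\Big\{\lambda_j,\ \frac TN+\frac{TM^2\rho^2}{N^2\lambda_j}\Big\}. \tag{2}
$$

Here $\lambda_j$ are the eigenvalues of the input covariance, $T$ is their sum, and the hidden constants are absolute. The infimum covers all parameters of the architecture, including those trained directly against the test attack.

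Theorem 2 treats the unpenalized objective of Fu and Wang, started from a pre-trained embedding. For a large radius, the model learns principal components one at a time and passes through an order-optimal predictor. For every fixed radius, the embedding eventually diverges and the predictor converges to the one obtained without AT.

Theorem 3 treats a given embedding, as Eq. (1) does. It sharpens that bound and determines the worst-case effect of the condition number. We also show that the factor $M\rho^2/N^2$ in Eq. (1) must be replaced by $M^2\rho^2/N^2$.

## 2 Related Works

**Adversarial training in embedding space.** Miyato et al. (2017) noted that a network can neutralize embedding perturbations by enlarging its embeddings, and normalized them for that reason. Theorem 2 proves that gradient flow does this in the present model, and gives the rate. Xhonneux et al. (2024) developed CAT for LLMs, and He et al. (2026) study cheaper latent-space defenses. The closest work is Fu and Wang (2026), from which we take the model, the attack and both training losses.

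**Robustness of in-context learning (ICL).** Zhang et al. (2024) solved the clean training dynamics of linear self-attention. Anwar et al. (2025) studied context hijacking, and Fu et al. (2025) introduced the suffix attack and the surrogate approach. Kumano (2026) proves asymptotic robust Bayes optimality for Gaussian-mixture classification, with clean demonstrations and an attacked query. These analyses do not perturb the output of a trained embedding. In ordinary linear regression, the closed form of the adversarial loss is well known (Javanmard et al., 2020), and Scetbon and Dohmatob (2023) use a quadratic proxy for it to study early stopping. Lemma 1 adapts these tools.

**Dynamics of linear models.** Mode-by-mode learning was analyzed by Saxe et al. (2014). Zhang et al. (2025) describe it, through an ansatz, for linear attention with small initial weights. In Theorem 2 it is caused by the adversarial radius, and the initial embedding is held fixed. Our proofs borrow balancedness identities (Du et al., 2018), the normalized-margin argument (Lyu and Li, 2020), and the exchange of eigendirections at saddles (Baldi and Hornik, 1989). They also use the comparison of spectral truncation with ridge regression (Dhillon et al., 2013) and Kantorovich-type efficiency bounds for least squares (Bloomfield and Watson, 1975).

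## 3 Preliminaries

**ICL linear regression.** A task has weight $w_\tau\sim\mathcal N(0,I_{d_0})$. The inputs $x_1,\dots,x_N,x_q\sim\mathcal N(0,\Lambda)$ are independent, $\Lambda\succ0$, and the labels are $y_i=w_\tau^\top x_i$ and $y_q=w_\tau^\top x_q$. By rotation invariance we take $\Lambda=\mathrm{diag}(\lambda_1,\dots,\lambda_{d_0})$ with $\lambda_1\ge\dots\ge\lambda_{d_0}$.

**Linear self-attention with embedding (LSA-E).** Let $d\le d_0$. The model of Fu and Wang predicts

$$
\hat y_\theta=\begin{pmatrix}a^\top&v\end{pmatrix}\frac{\mathcal E\mathcal E^\top}{N}\begin{pmatrix}U\\ b^\top\end{pmatrix}Wx_q,\qquad
\mathcal E=\begin{pmatrix}Wx_1&\cdots&Wx_N&Wx_q\\ y_1&\cdots&y_N&0\end{pmatrix}.
$$

Here $W\in\mathbb R^{d\times d_0}$, $U\in\mathbb R^{d\times d}$, $v\in\mathbb R$ and $a,b\in\mathbb R^d$ are their $W^E$, $W^{KQ}_{11}$, $w^V_{22}$, $w^V_{21}$ and $w^{KQ}_{21}$. We call a model *block-diagonal* if $a=b=0$. For such a model, put

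$$
K=vU,\qquad B=KW\Lambda^{1/2},\qquad X=W^\top B .
$$

Then $\hat y_\theta=\frac1N\sum_iy_ix_i^\top X\Lambda^{-1/2}x_q$, so $X$ determines the predictor.

**Robust generalization risk.** Fix $\rho>0$ and $1\le M\le N$. The attacker replaces $x_i$ by $x_i+\delta_i$ for $i>N-M$, where $\|\delta_i\|_2\le\rho$. We abbreviate

$$
\mathcal R(\theta)=\mathcal R^{\rm adv}_{\rho,M}(\theta)=\mathbb E\max_\delta\tfrac12(\hat y_\theta-y_q)^2 .
$$

Let $\mathcal R^*_d$ be its infimum over all $(W,U,v,a,b)$, and let $\mathcal R^*_W$ be its infimum with $W$ fixed.

**ICL embedding AT.** The minimax loss $\mathcal L(\theta)$ is defined in the same way, except that the attacker perturbs all $N$ embeddings $Wx_i$, each within radius $\epsilon>0$. Fu and Wang train on a surrogate $\tilde{\mathcal L}\ge\mathcal L$. They show (Appendix B.3 there) that its gradients in $a$ and $b$ vanish at $a=b=0$, so gradient flow keeps a model block-diagonal. On such models,

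$$
\tilde{\mathcal L}(\theta)=2\big(C(X)+\nu\|B\|_F^2\big),\qquad \nu=T\epsilon^2,\qquad T=\mathrm{Tr}(\Lambda),
$$

where the clean error is

$$
C(X)=\mathbb E(\hat y_\theta-y_q)^2=T-2\langle X,\Lambda^{3/2}\rangle+\langle X,GX\rangle,
$$

with $G=g(\Lambda)$ and $g(\lambda)=\frac{N+1}N\lambda^2+\frac TN\lambda$. As in their work, all trained models below are block-diagonal. The competitors in $\mathcal R^*_d$ and $\mathcal R^*_W$ are unrestricted.

**Other notations.** Matrix inner products are Frobenius products, and $g_j=g(\lambda_j)$. The strength of an attack is

$$
\mu(\rho,M)=\frac{T\rho^2}{N^2}\Big(M+\frac2\pi M(M-1)\Big).
$$

We write $\mu=\mu(\rho,M)$ and $\nu'=\mu(\epsilon,N)$, and let $\lambda_\mu$ be the positive root of $g(\lambda)=\mu$. For $f\in[0,1]^d$, we set

$$
X[f]=\mathrm{diag}\big(f_1\lambda_1^{3/2}/g_1,\dots,f_d\lambda_d^{3/2}/g_d,0,\dots,0\big).
$$

## 4 Theoretical Analysis for Continuous AT with a Learned Embedding

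We first compute the benchmark $\mathcal R^*_d$. We then study a penalized, a free and a frozen embedding in turn.

### 4.1 The Optimal Robust Risk

Define

$$
Q_\mu(X)=C(X)+\mu\|X\|_F^2,\qquad \Phi_W(\mu)=\min_KQ_\mu(W^\top KW\Lambda^{1/2}),\qquad \Phi_d(\mu)=T-\sum_{j\le d}\frac{\lambda_j^3}{g_j+\mu}.
$$

The following lemma relates these quantities to the risks (see Appendix A.2 for the proof).

**Lemma 1.** *(a) Every block-diagonal model satisfies*

$$
\tfrac12Q_\mu(X)\le\mathcal R(\theta)\le\tfrac12\big(\sqrt{C(X)}+\sqrt\mu\|X\|_F\big)^2\le Q_\mu(X),
$$

$$
\tfrac12\big(C(X)+\nu'\|B\|_F^2\big)\le\mathcal L(\theta)\le C(X)+\nu'\|B\|_F^2 .
$$

*(b) For every $\mu\ge0$, $\min_W\Phi_W(\mu)=\Phi_d(\mu)$, and the minimum is attained at $W=(I_d\ \ 0)$. In particular, $X[\mathbf 1]$ minimizes the clean error.*

*(c) We have $\mathcal R^*_W\ge\frac12\Phi_W(\mu)$ and $\frac12\Phi_d(\mu)\le\mathcal R^*_d\le\Phi_d(\mu)$. Up to absolute constants, $\Phi_d(\mu)$ equals the right-hand side of Eq. (2).*

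### 4.2 Robust Generalization Bound with a Penalized Embedding

We penalize the embedding by the log-determinant divergence of $WW^\top$ from the identity (see Kulis et al., 2009):

$$
\Omega(W)=\|W\|_F^2-d-\log\det(WW^\top)=\sum_{i=1}^d\big(\sigma_i^2-1-\log\sigma_i^2\big).
$$

All of $\theta=(W,U,v)$ is trained by

$$
\dot\theta=-\nabla F(\theta),\qquad F=\tfrac14\big(\tilde{\mathcal L}+2\beta\,\Omega\big). \tag{3}
$$

The factor $\frac14$ only rescales time, and $\beta=0$ gives the flow of Fu and Wang. Our main result is the following (see Appendix A.3 for the proof).

**Theorem 1 (Order-optimal robust generalization).** *Let $\beta>0$ and $\epsilon>0$. For Lebesgue-almost every initial $(W,U,v)$, the flow (3) converges to a global minimizer $\theta_\infty$ of $F$. In a suitable ordered eigenbasis of $\Lambda$,*

$$
W_\infty^\top W_\infty=\mathrm{diag}\Big(\frac{\nu z_1}{g_1},\dots,\frac{\nu z_d}{g_d},0,\dots,0\Big),\qquad X_\infty=X[f],\qquad f_j=\frac{z_j}{1+z_j},
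$$

*where $z_j$ is the unique positive solution of*

$$
\frac{\lambda_j^3}{\beta(1+z_j)^2}+\frac{g_j}{z_j}=\nu. \tag{4}
$$

*For every attack $(\rho,M)$, with $\epsilon_*^2=\frac1T\big(\mu+\frac{\lambda_\mu^3}{4\beta}\big)$, we have*

$$
\tfrac12\Phi_d(\mu)\le\mathcal R^*_d\le\mathcal R(\theta_\infty)\le2\max\Big\{\frac{\epsilon^2}{\epsilon_*^2},\frac{\epsilon_*^2}{\epsilon^2}\Big\}\,\Phi_d(\mu).
$$

*In particular, $\mathcal R(\theta_\infty)\le4\mathcal R^*_d$ when $\epsilon=\epsilon_*$.*

**Remark 1.** The radius $\epsilon_*$ depends on $\Lambda$ only through its trace. Training finds the leading eigenspace and the scaling of each direction without being given either.

For a sufficiently large penalty, global minimizers of the original minimax problem enjoy a similar guarantee (see Appendix A.3).

**Proposition 1.** *Let $\beta\ge T/2$ and choose $\epsilon$ so that $\nu'=\mu$. Every minimizer $\hat\theta$ of $\mathcal L+2\beta\Omega$ over block-diagonal models satisfies $\mathcal R(\hat\theta)\le8\mathcal R^*_d$.*

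### 4.3 Training Dynamics with a Free Embedding

We now set $\beta=0$. The following is Assumption 1 of Fu and Wang, with the initial scale and the initial embedding specified.

**Assumption 1.** *The row space of $W(0)$ is spanned by the first $d$ eigenvectors of $\Lambda$. Further, $v(0)=\zeta>0$ and $U(0)=\zeta\Theta\Theta^\top$, where $\|\Theta\Theta^\top\|_F=1$ and, for some $\alpha\in(0,1]$,*

$$
\zeta^2=\alpha\min\Big\{\frac{\sigma_d(W(0))^2}4,\ \frac{\lambda_d}{\nu+g_1\|W(0)\|_2^2}\Big\}.
$$

**Remark 2.** For $d=d_0$, any invertible $W(0)$ is allowed. For $d<d_0$, the row space is that of a model pre-trained to minimal clean error. In both cases the condition number is arbitrary, and $W(0)^\top W(0)$ need not commute with $\Lambda$.

The next theorem describes the trajectory on two time scales (see Appendix A.4 for the proof).

**Theorem 2 (Robustness is gained and then lost).** *Let $\beta=0$ and suppose Assumption 1 holds.*

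*(a) Fix $W(0)$, $\Theta$, $\alpha$, and $s>0$ with $s\lambda_j^3\ne1$ for all $j\le d$. Let $t_s=\frac s2\nu\log\nu$. As $\epsilon\to\infty$,*

$$
X(t_s)\to X[f],\qquad f_j=\mathbb 1\{s\lambda_j^3>1\}.
$$

*If $s<\lambda_\mu^{-3}$ is sufficiently close to $\lambda_\mu^{-3}$, then $\limsup_{\epsilon\to\infty}\mathcal R(\theta(t_s))\le4\mathcal R^*_d$.*

*(b) Fix any $\epsilon>0$. As $t\to\infty$, all $d$ singular values of $W(t)$ have order $t^{1/4}$, and*

$$
\|X(t)-X[\mathbf 1]\|_F^2=\mathcal O(t^{-1/2}).
$$

*Hence the limiting predictor does not depend on $\epsilon$, and its robust risk is at least $\frac\mu2\sum_{j\le d}\lambda_j^3/g_j^2$.*

**Remark 3.** Lemma A.4(b) shows that, for $\beta=0$, every block-diagonal stationary point is the zero predictor. The solution $\theta_*$ in Eq. (1) is thus not a nontrivial limit of joint training. Its derivation treats a term depending on $W$ as a constant, so it should be read as a minimizer over the attention weights at a given embedding. We turn to that setting next.

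### 4.4 Sharp Bounds with a Frozen Embedding

Let $W\neq0$ have nonzero singular values $\sigma_1\ge\dots\ge\sigma_k$, and let $\kappa=\sigma_1/\sigma_k$. Put

$$
\chi(\nu)=\frac{\max\{1,\mu\sigma_1^2/\nu\}}{\min\{1,\mu\sigma_k^2/\nu\}} .
$$

Note that $\chi(\nu)=\kappa^2$ for $\mu\sigma_k^2\le\nu\le\mu\sigma_1^2$. The following theorem is proved in Appendix A.5.

**Theorem 3 (The price of a frozen embedding).** *Let $\theta_\epsilon$ minimize $\tilde{\mathcal L}$ over $(U,v)$ with $W$ fixed.*

*(a) We have*

$$
\mathcal R(\theta_\epsilon)\le\Phi_W(\nu/\sigma_k^2)+\mu\lambda_1^3\sum_{i=1}^k\frac{\sigma_i^4}{(g_{d_0}\sigma_i^2+T\epsilon^2)^2}.
$$

*(b) We have $\mathcal R(\theta_\epsilon)\le\frac{(1+\chi(\nu))^2}{2\chi(\nu)}\mathcal R^*_W$. For $\mu\sigma_k^2\le\nu\le\mu\sigma_1^2$, the factor equals $\frac12(\kappa+\kappa^{-1})^2$. Minimizers of $\mathcal L$ over $(U,v)$ have risk at most $4\chi(\nu')\mathcal R^*_W$.*

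*(c) For every $\kappa\ge1$, there are a $2\times2$ embedding of condition number $\kappa$ and a sequence of problems $(\Lambda,N,M,\rho)$ along which*

$$
\inf_{\epsilon>0}\mathcal R(\theta_\epsilon)\ge\big(\tfrac14(\kappa+\kappa^{-1})^2-o(1)\big)\mathcal R^*_W .
$$

**Remark 4.** The factor $M\rho^2/N^2$ in Eq. (1) is too small. Take $d=d_0=\Lambda=W=\epsilon=1$, $M=N$ and $\rho=\sqrt N$. Then $X=1/(g_1+1)\ge\frac14$, and Lemma 1 gives $\mathcal R\ge N/(16\pi)$, while the right-hand side of Eq. (1) stays bounded. A factor $M$ is lost in the estimate of the term $C_4$ in the original proof. With $M^2\rho^2/N^2$ in its place, Eq. (1) follows from part (a), because $\Phi_W\le T$. Part (a) also removes the "$1+$" and replaces $\sigma_{\min}$ by $\sigma_i$ in each denominator.

### 4.5 Implications

**Embedding-space AT attains the optimal rate.** Let $\lambda_j=j^{-p}$ with $p>1$, let $d_0\ge2d$, and suppose $M\rho\le N$. Splitting the sum in Eq. (2) at $\lambda_j=(1+M\rho)/N$ gives, for $\epsilon=\epsilon_*$,

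$$
\mathcal R(\theta_\infty)\asymp\mathcal R_d^*\asymp d^{1-p}+\Big(\frac{1+M\rho}{N}\Big)^{1-1/p},
$$

with constants depending only on $p$. The gain over clean training can be unbounded. On the problems in Appendix A.5, $\mathcal R^*_d=\mathcal O(N^{-1/2})$, whereas the lower bound in Theorem 2(b) has order $N^{1/2}$.

**A learned embedding need not have a flat spectrum.** Let $\epsilon=\epsilon_*$, and suppose $\lambda_1\ge\lambda_\mu\ge2\lambda_d$. Equation (4) gives $z_1\ge1$ and $g_d/z_d\ge\nu/2$. Therefore $\sigma_1(W_\infty)^2\ge\lambda_\mu^3/(4\beta g_1)$ and $\sigma_d(W_\infty)^2\le2$. The condition number diverges as $\beta\to0$, yet the factor four persists. The learned embedding escapes Theorem 3(c) because its spectrum is adapted to the data.

**The penalty has to control scale.** The ER-CAT method of Fu and Wang penalizes the variance of the singular values. This variance vanishes at $W=c(I_d\ \ 0)$, where $X[\mathbf 1]$ is realized with $\|B\|_F=\mathcal O(1/c)$. In this model, the variance-penalized surrogate therefore has infimum $2\Phi_d(0)$, the same as without AT. The penalty $\Omega$ excludes this rescaling.

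## 5 Conclusions

For one-layer linear transformers, embedding-space AT with a penalized, learned embedding achieves the optimal input-space robust risk up to a factor of four. A free embedding reaches this level only temporarily, and a frozen one can lose a factor quadratic in its condition number. These results concern population losses, and optimality is relative to the LSA-E architecture. The dynamical statements are for the surrogate loss, while the minimax statements concern minimizers. We have not tested the log-determinant penalty on LLMs.

## A Proofs

### A.1 Technical lemmas

**Lemma A.1 (Kantorovich inequality; Horn and Johnson, 2012, Section 7.4).** *If $S$ is symmetric positive definite with condition number at most $\chi$, then*

$$
\langle u,Su\rangle\langle u,S^{-1}u\rangle\le\frac{(1+\chi)^2}{4\chi}\|u\|^4\quad\text{for all }u.
$$

**Lemma A.2.** *Let $F$ be real analytic on an open set $\mathcal D\subset\mathbb R^n$. Suppose each forward trajectory of $\dot\theta=-\nabla F$ stays in a compact subset of $\mathcal D$.*

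*(a) Every trajectory converges to a critical point (Łojasiewicz; see Absil et al., 2005, Section 2).*

*(b) The initial points whose limit has a Hessian with a negative eigenvalue form a null set (Bah et al., 2022, Section 6.2).*

**Lemma A.3.** *Let $\gamma_j=g_j/\mu$. If $(1-f_j)^2+f_j^2/\gamma_j\le2/(1+\gamma_j)$ for all $j\le d$, then $Q_\mu(X[f])\le2\Phi_d(\mu)$.*

*Proof.* Direct substitution gives

$$
Q_\mu(X[f])=\Phi_d(0)+\sum_{j\le d}\frac{\lambda_j^3}{g_j}\Big((1-f_j)^2+\frac{f_j^2}{\gamma_j}\Big),\qquad
\Phi_d(\mu)=\Phi_d(0)+\sum_{j\le d}\frac{\lambda_j^3}{g_j}\cdot\frac1{1+\gamma_j}.
$$

Since $g_j\ge\lambda_j^2$, we have $\Phi_d(0)\ge0$, and the claim follows. ∎

Let $\omega_j$ denote the $j$-th column of $W$, and define

$$
J=\nu I+WGW^\top,\qquad \Sigma=W\Lambda W^\top,\qquad \Xi=W\Lambda^2W^\top-JK\Sigma,\qquad H=WW^\top-UU^\top-U^\top U,
$$

$$
\mathcal P(\lambda)=K+K^\top-\frac{g(\lambda)}{\lambda^2}BB^\top-\frac1\lambda K^\top JK-\frac\beta{\lambda^2}\big(I-(WW^\top)^{-1}\big).
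$$

Terms containing $\beta$ are omitted when $\beta=0$.

**Lemma A.4.** *Along the flow (3):*

*(a) $\dot U=v\,\Xi$, $\dot\omega_j=\lambda_j^2\mathcal P(\lambda_j)\omega_j$, and $v^2-\|U\|_F^2$ is constant.*

*(b) $\dot H=2\nu BB^\top-2\beta(WW^\top-I)$.*

*(c) If $\beta=0$, then $\|\omega_j(t)\|^2\le\|\omega_j(0)\|^2e^{2\lambda_j^3t/\nu}$.*

*Proof.* (a) We have

$$
F=\tfrac T2-\mathrm{Tr}(KW\Lambda^2W^\top)+\tfrac12\mathrm{Tr}(JK\Sigma K^\top)+\tfrac\beta2\Omega(W). \tag{A.1}
$$

Thus $\nabla_KF=-\Xi$, so $\dot U=v\Xi$ and $\dot v=\langle U,\Xi\rangle$. This gives the conservation law. The matrix $W$ enters Eq. (A.1) only through sums $W\phi(\Lambda)W^\top=\sum_j\phi(\lambda_j)\omega_j\omega_j^\top$. Since $K\Sigma K^\top=BB^\top$, differentiating in the symmetric matrix $\omega_j\omega_j^\top$ gives

$$
\frac{\partial F}{\partial(\omega_j\omega_j^\top)}=-\tfrac12\lambda_j^2\mathcal P(\lambda_j). \tag{A.2}
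$$

The formula for $\dot\omega_j$ follows.

(b) Summing $\dot\omega_j\omega_j^\top$ over $j$ yields

$$
\begin{aligned}
\dot WW^\top&=(K+K^\top)W\Lambda^2W^\top-BB^\top(J-\nu I)-K^\top JK\Sigma-\beta(WW^\top-I)\\
&=K^\top\Xi+K\Xi^\top+\nu BB^\top-\beta(WW^\top-I).
\end{aligned}
$$

Here $K^\top\Xi+K\Xi^\top=U^\top\dot U+U\dot U^\top$. Adding the transpose proves (b).

(c) Since $BB^\top\succeq0$ and $J\succeq\nu I$,

$$
\langle\omega_j,\dot\omega_j\rangle\le2\lambda_j^2\|\omega_j\|\|K\omega_j\|-\nu\lambda_j\|K\omega_j\|^2\le\frac{\lambda_j^3}\nu\|\omega_j\|^2 .
$$

Grönwall's inequality finishes the proof. ∎

### A.2 Proof of Lemma 1

(a) Let $e$ be the clean prediction error and let $A=X\Lambda^{-1/2}$. The attack adds $\frac1N\sum_{i>N-M}y_i\delta_i^\top Ax_q$ to $e$. This term ranges over $[-\ell,\ell]$, where

$$
\ell=\frac\rho N\|Ax_q\|\sum_{i>N-M}|y_i| .
$$

Hence $\mathcal R=\frac12\mathbb E(|e|+\ell)^2$.

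Given $w_\tau$, the labels are independent $\mathcal N(0,w_\tau^\top\Lambda w_\tau)$ variables. So $\mathbb Ey_i^2=T$, and $\mathbb E|y_iy_j|=2T/\pi$ for $i\ne j$. The query is independent of these labels, and $\mathbb E\|Ax_q\|^2=\|X\|_F^2$. Therefore $\mathbb E\ell^2=\mu\|X\|_F^2$. The lower bound follows from $|e|\ell\ge0$, and the upper bounds from Minkowski's inequality.

For $\mathcal L$, the same argument applies with $\ell=\frac\epsilon N\|KWx_q\|\sum_{i\le N}|y_i|$.

(b) Completing the square gives

$$
Q_\mu(X)=\Phi_{d_0}(\mu)+\big\|(G+\mu I)^{1/2}X-(G+\mu I)^{-1/2}\Lambda^{3/2}\big\|_F^2. \tag{A.3}
$$

The function $\lambda^3/(g(\lambda)+\mu)$ is increasing. By the Eckart–Young theorem, the minimum over $\mathrm{rank}(X)\le d$ is $\Phi_d(\mu)$. It is attained by the diagonal matrix with entries $\lambda_j^{3/2}/(g_j+\mu)$ for $j\le d$ and zeros afterwards. The embedding $W=(I_d\ \ 0)$ realizes this matrix.

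(c) Take any parameters and any fixed perturbation $\delta$, with $\delta_i=0$ for $i\le N-M$. Put $h=\frac1N\sum_iy_i(x_i+\delta_i)$. The part of $\hat y_\theta-y_q$ that is odd in $w_\tau$ is

$$
o(\delta)=h^\top W^\top(vU+ab^\top)Wx_q-y_q .
$$

The squared errors at $w_\tau$ and $-w_\tau$ average to at least $o(\delta)^2$. So their maxima over $\delta$ average to at least $\max_\delta o(\delta)^2$. Thus $\mathcal R(\theta)$ is at least the risk of the block-diagonal model with the same $W$ and with $K=vU+ab^\top$. The bounds on $\mathcal R_W^*$ and $\mathcal R^*_d$ now follow from (a) and (b).

Finally, with $u_j=\lambda_j(\lambda_j+T)/N+\mu$,

$$
\Phi_d(\mu)=\sum_{j>d}\lambda_j+\sum_{j\le d}\frac{\lambda_ju_j}{\lambda_j^2+u_j}.
$$

Each fraction is within a factor two of $\min\{\lambda_j,u_j/\lambda_j\}$. We also have $\lambda_j\le T$ and $\frac2\pi T(M\rho/N)^2\le\mu\le T(M\rho/N)^2$. This gives the order in Eq. (2). ∎

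### A.3 Proofs of Theorem 1 and Proposition 1

**Step 1: The flow converges.** The function $F$ is analytic on $\mathcal D=\{\mathrm{rank}\,W=d\}$, an open set of full measure. Since $F$ decreases along the flow, $\Omega(W)$ and $\|B\|_F$ stay bounded. The singular values of $W$ therefore stay in a compact subset of $(0,\infty)$, and $K$ is bounded. As $v^2\|U\|_F^2=\|K\|_F^2$ is bounded and $v^2-\|U\|_F^2$ is constant, both $v$ and $U$ are bounded.

By Lemma A.2, almost every trajectory converges to a critical point with positive semidefinite Hessian. Steps 2–5 identify all such points.

**Step 2: At such a point, $v\ne0$.** Suppose $v=0$, and consider the path $(W,U+s\,cI,s)$ with $c>0$. Along it, $K=sU+s^2cI$. By Eq. (A.1), the coefficient of $s^2$ in $F$ is

$$
\tfrac12\mathrm{Tr}(JU\Sigma U^\top)-c\,\mathrm{Tr}(W\Lambda^2W^\top).
$$

This is negative for large $c$, a contradiction.

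**Step 3: The row space of $W$ is spanned by eigenvectors of $\Lambda$.** Since $v\ne0$, criticality gives $\Xi=0$. Hence $K=J^{-1}W\Lambda^2W^\top\Sigma^{-1}$ is invertible, and $K^\top JK\succ0$. Lemma A.4(b) gives $\beta(WW^\top-I)=\nu BB^\top$, so $I-(WW^\top)^{-1}\succeq0$. The function $g(\lambda)/\lambda^2$ is decreasing. Together these facts imply

$$
\mathcal P(\lambda')\succ\mathcal P(\lambda)\qquad\text{for }\lambda'>\lambda>0. \tag{A.4}
$$

Each of the $d$ ordered eigenvalues of $\mathcal P(\lambda)$ is thus strictly increasing in $\lambda$ and vanishes at most once. It follows that $\sum_{\lambda>0}\dim\ker\mathcal P(\lambda)\le d$.

Let $\Pi_\lambda$ be the spectral projectors of $\Lambda$. Criticality gives $\mathcal P(\lambda_j)\omega_j=0$ for every $j$, so $\sum_\lambda\mathrm{rank}(W\Pi_\lambda)\le d$. The row space of $W$ has dimension $d$ and lies in the direct sum of the row spaces of the matrices $W\Pi_\lambda$. It must therefore equal that sum.

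After a rotation within the eigenspaces of $\Lambda$, which leaves $F$ invariant, $W$ has exactly $d$ nonzero columns.

**Step 4: These are leading eigenvectors.** Suppose $\omega_i=0$, $\omega_j\ne0$ and $\lambda_i>\lambda_j$. Replace $\omega_i$ by $s\omega_j$. By Eq. (A.2), $F$ changes by

$$
-\tfrac12s^2\lambda_i^2\,\omega_j^\top\mathcal P(\lambda_i)\omega_j+\mathcal O(s^4).
$$

By Eq. (A.4), $\omega_j^\top\mathcal P(\lambda_i)\omega_j>\omega_j^\top\mathcal P(\lambda_j)\omega_j=0$. This is a direction of negative curvature, a contradiction. After reordering equal eigenvalues, we have $W=(W_1\ \ 0)$ with $W_1$ invertible.

**Step 5: The point is diagonal.** Restrict $X$, $\Lambda$ and $G$ to their leading $d\times d$ blocks, and set $P=W_1^\top W_1$. On embeddings of the form $(W_1\ \ 0)$,

$$
2F=C(X)+\nu\,\mathrm{Tr}(X^\top P^{-1}X)+\beta(\mathrm{Tr}P-d-\log\det P). \tag{A.5}
$$

Since $W_1$ is invertible and $v\neq0$, the map $(W_1,U,v)\mapsto(X,P)$ is a submersion. So $(X,P)$ is a critical point of Eq. (A.5).

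The middle term is jointly convex, because

$$
\mathrm{Tr}(X^\top P^{-1}X)=\sup_Y\big\{2\langle X,Y\rangle-\mathrm{Tr}(Y^\top PY)\big\}.
$$

The other two terms are strictly convex in $X$ and in $P$, respectively. The critical point is therefore unique. Equation (A.5) is invariant under $(X,P)\mapsto(SXS,SPS)$ for every diagonal sign matrix $S$, so $X$ and $P$ are diagonal.

The stationarity equations are now

$$
X_{jj}=\frac{\lambda_j^{3/2}}{g_j+\nu/P_{jj}},\qquad \frac{\nu X_{jj}^2}{P_{jj}^2}=\beta\Big(1-\frac1{P_{jj}}\Big).
$$

Substituting $z_j=g_jP_{jj}/\nu$ gives the stated formulas and Eq. (4). The left side of Eq. (4) decreases strictly from $\infty$ to $0$, so its root is unique.

All points identified above have the same value of $F$. A global minimizer exists because sublevel sets are compact in $(W,K)$, and it is one of these points. Hence they are all global minimizers.

**Step 6: The risk at $\epsilon=\epsilon_*$.** Fix $j\le d$, and write $z=z_j$ and $\gamma=g_j/\mu$. Expanding shows that

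$$
(1+\gamma)\Big((1-f_j)^2+\frac{f_j^2}\gamma\Big)=1+\frac{(z-\gamma)^2}{\gamma(1+z)^2}.
$$

To apply Lemma A.3, it suffices to prove $|z-\gamma|\le\sqrt\gamma(1+z)$. Equation (4) reads

$$
\frac{\lambda_j^3}{\beta(1+z)^2}+\frac{\mu\gamma}z=\frac{\lambda_\mu^3}{4\beta}+\mu. \tag{A.6}
$$

We use the fact that $\lambda^3/g(\lambda)$ is increasing.

- Suppose $\gamma\le1$. Then $\lambda_j^3\le\gamma\lambda_\mu^3$. If $z>\gamma$, then $(1+z)^2\ge4z>4\gamma$, and the left side of Eq. (A.6) is smaller than the right. So $z\le\gamma$, and $|z-\gamma|\le\gamma\le\sqrt\gamma$.
- Suppose $\gamma\ge1$. Then $\lambda_j^3\ge\gamma\lambda_\mu^3$. If $(1+z)^2<4\gamma$, then $z<\gamma$, and the left side of Eq. (A.6) is larger than the right. So $1+z\ge2\sqrt\gamma$, and $|z-\gamma|\le\max\{z,\gamma\}\le\sqrt\gamma(1+z)$.

Therefore $Q_\mu(X_\infty)\le2\Phi_d(\mu)$.

**Step 7: Other radii.** The map $\nu_*(m)=m+\lambda_m^3/(4\beta)$ is an increasing bijection of $(0,\infty)$, and $\nu_*(m)/m$ is increasing. Choose $m$ with $\nu_*(m)=\nu$. Then

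$$
\max\{m/\mu,\ \mu/m\}\le\max\{\epsilon^2/\epsilon_*^2,\ \epsilon_*^2/\epsilon^2\}.
$$

For all $m,m'>0$ we have $Q_{m'}\le\max\{1,m'/m\}Q_m$, and hence the same inequality for $\Phi_d$. Applying Step 6 with $m$ in place of $\mu$,

$$
Q_\mu(X_\infty)\le2\max\{1,\mu/m\}\Phi_d(m)\le2\max\{m/\mu,\ \mu/m\}\Phi_d(\mu).
$$

Lemma 1 completes the proof of Theorem 1. ∎

**Proof of Proposition 1.** At $W=(I_d\ \ 0)$ we have $\Omega=0$ and $\|B\|_F=\|X\|_F$. By Lemma 1, the minimizer therefore satisfies

$$
\mathcal L+2\beta\Omega\le\Phi_d(\mu)\le T\le2\beta .
$$

The inequality $2\log u\le u$ gives $\max\{1,\sigma_1^2\}\le2(1+\Omega)$. Since $\|X\|_F\le\sigma_1\|B\|_F$ and $\mathcal L\le2\beta$,

$$
\mathcal R(\hat\theta)\le Q_\mu(X)\le4(1+\Omega)\mathcal L\le4(\mathcal L+2\beta\Omega)\le4\Phi_d(\mu)\le8\mathcal R^*_d. \qquad ∎
$$

### A.4 Proof of Theorem 2

The proof compares two estimates of the volume of the embedding. Lemma A.4(c) limits how fast each column can grow, while any unlearned signal forces $\det H$ to grow. The two estimates match to leading order.

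The flow exists for all time, since $\int_0^t\|\dot\theta\|^2\le F(0)$. By Lemma A.4(c), the columns $\omega_j$ with $j>d$ remain zero. We discard them and restrict $X$, $\Lambda$ and $G$ to their leading $d\times d$ blocks, keeping $T$ unchanged. With the residual $R=\Lambda^{3/2}-GX$,

$$
2F=\Phi_d(0)+\|G^{-1/2}R\|_F^2+\nu\|B\|_F^2. \tag{A.7}
$$

Fix $\nu_0>0$. Below, $c$ denotes positive constants that are independent of $t$ and of $\nu\ge\nu_0$.

**Step 1: A priori bounds.** Let $D=T/2-F$, which is nondecreasing. Put $S=\Theta\Theta^\top$, so that $0\preceq S^2\preceq S$. Assumption 1 gives $\zeta^2\|J(0)\|_2\le\lambda_d$. By Eq. (A.1),

$$
D(0)\ge\big(\lambda_d\zeta^2-\tfrac12\|J(0)\|_2\zeta^4\big)\mathrm{Tr}(S\Sigma(0))\ge\tfrac12\lambda_d\zeta^2\,\mathrm{Tr}(S\Sigma(0))\ge\frac c\nu. \tag{A.8}
$$

Hence $C(X)\le T$ at all times, so $X$ and $R$ are uniformly bounded. Also $\int_0^\infty\|\dot\theta\|^2\le T/2$. Next,

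$$
D=\langle B,W\Lambda^{3/2}\rangle-\tfrac\nu2\|B\|_F^2-\tfrac12\langle X,GX\rangle. \tag{A.9}
$$

From $F\le T/2$ and Eq. (A.9), we obtain

$$
\|B\|_F^2\le T/\nu,\qquad \|B\|_F\le2\lambda_1^{3/2}\|W\|_F/\nu. \tag{A.10}
$$

Let $h_0=\sigma_d(W(0))^2/2$. Lemma A.4(b) and Assumption 1 give

$$
WW^\top\succeq H\succeq H(0)\succeq h_0I .
$$

In particular, $W^{-1}$ is uniformly bounded. Since $v^2=\|U\|_F^2$, we have $v^2=\|K\|_F=\|W^{-\top}X\Lambda^{-1/2}W^{-1}\|_F\le c$. Furthermore,

$$
\tfrac{d}{dt}\|H\|_F^2=4\nu\,\mathrm{Tr}(B^\top HB)\le4\nu\|X\|_F^2\le c\nu .
$$

As $\|W\|_F^2=\mathrm{Tr}H+2v^2$ and $\mathrm{Tr}\dot H=2\nu\|B\|_F^2$, it follows that

$$
\|W(t)\|_F^2+\int_0^t\nu\|B\|_F^2\le c\big(1+\sqrt{\nu t}\big). \tag{A.11}
$$

**Step 2: The value weight does not collapse.** Set $r=\|W\|_F^2/\nu$, $m=D/r$ and $u=\langle X,GX\rangle$. By Eqs. (A.8) and (A.10), there are constants $m_0,c_1>0$ with $m(0)\ge m_0$ and $u\le c_1r^2$.

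The first two terms of Eq. (A.9) are homogeneous of degree two in $W$, and $u$ has degree four. Euler's identity gives

$$
\tfrac\nu2\dot r=\langle W,\dot W\rangle=2D-u .
$$

By the Cauchy–Schwarz inequality,

$$
\dot D\ge\|\dot W\|_F^2\ge\frac{\langle W,\dot W\rangle^2}{\|W\|_F^2}=\Big(D-\frac u2\Big)\frac{\dot r}r,
\qquad\text{so}\qquad \dot m\ge-\frac u{2r^2}\,\dot r .
$$

Let $r_*=m_0/(2c_1)$. While $r\le r_*$ and $m\ge m_0/2$, we have $u\le m_0r/2\le D$. Then $\dot r>0$ and $\dot m\ge-c_1\dot r/2$, which gives $m\ge3m_0/4$. By continuity, $m\ge m_0/2$ up to the first time at which $r\ge r_*$. From that time on, monotonicity gives $D\ge m_0r_*/2$. Thus $D\ge\frac{m_0}2\min\{r,r_*\}$ at all times.

On the other hand, $D\le\mathrm{Tr}(KW\Lambda^2W^\top)\le\lambda_1^2v^2\nu r$. Combining these bounds with Eq. (A.11),

$$
\frac1{\nu v^2}\le c(1+r)\le c\big(1+\sqrt{t/\nu}\big). \tag{A.12}
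$$

**Step 3: The volume inequality.** The definition of $\Xi$ can be rewritten as $\Xi=(WR-\nu B)\Lambda^{1/2}W^\top$. Since $\dot U=v\Xi$,

$$
\nu W^{-1}B=R-\xi,\qquad \xi=v^{-1}W^{-1}\dot UW^{-\top}\Lambda^{-1/2}.
$$

Equation (A.12) and $\int\|\dot U\|_F^2\le T/2$ give $\frac1\nu\int_0^t\|\xi\|_F^2\le c(1+\sqrt{t/\nu})$. Using $H\preceq WW^\top$,

$$
\tfrac d{dt}\log\det H=2\nu\,\mathrm{Tr}(B^\top H^{-1}B)\ge2\nu\|W^{-1}B\|_F^2=\tfrac2\nu\|R-\xi\|_F^2 .
$$

Hadamard's inequality gives $\det H\le(\det W)^2\le\prod_j\|\omega_j\|^2$. Integrating, and applying the triangle inequality in $L^2$, we obtain

$$
\Big(\frac2\nu\int_0^t\|R\|_F^2\Big)^{1/2}\le\Big(\sum_{j\le d}\log\frac{\|\omega_j(t)\|^2}{h_0}\Big)^{1/2}+c\,(1+t/\nu)^{1/4}. \tag{A.13}
$$

**Step 4: Proof of (a).** All limits in this step are taken as $\nu\to\infty$. Let $X_j$ and $R_j$ denote the $j$-th rows. By Lemma A.4(c) and Eq. (A.11), for fixed $s$,

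$$
\|\omega_j(t_s)\|^2=\mathcal O\big(\min\{\nu^{s\lambda_j^3},\ \nu\sqrt{\log\nu}\}\big).
$$

Substitute $t=t_{s'}$ in the integral in Eq. (A.13), and divide by $\sqrt{\log\nu}$. This gives

$$
\limsup\int_0^s\|R(t_{s'})\|_F^2\,ds'\le\sum_{j\le d}\min\{s\lambda_j^3,1\}. \tag{A.14}
$$

If $s'\lambda_j^3<1$, then Eq. (A.10) shows that

$$
\|X_j(t_{s'})\|^2=\|\omega_j^\top B\|^2\le c\,\nu^{s'\lambda_j^3-1}\to0,
\qquad\text{so}\qquad\|R_j(t_{s'})\|^2\to\lambda_j^3. \tag{A.15}
$$

By bounded convergence, the integral of $\|R_j\|^2$ over $[0,\min\{s,\lambda_j^{-3}\}]$ tends to $\min\{s\lambda_j^3,1\}$. These contributions already exhaust the right side of Eq. (A.14). So, for every $j$ in $\mathcal I=\{j\le d:s\lambda_j^3>1\}$,

$$
\int_{\lambda_j^{-3}}^s\|R_j(t_{s'})\|^2\,ds'\to0 .
$$

Equation (A.11) also gives $\int_0^s\nu\|B(t_{s'})\|_F^2\,ds'=\mathcal O(1/\sqrt{\log\nu})$.

Choose $s_0\in(0,s)$ larger than $\lambda_j^{-3}$ for all $j\in\mathcal I$. By Eq. (A.7), the average of $2F(t_{s'})-\Phi_d(0)$ over $s'\in[s_0,s]$ tends to $\sum_{j\le d,\,j\notin\mathcal I}\lambda_j^3/g_j$. Since $F$ is nonincreasing,

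$$
\limsup\sum_{j\le d}\frac{\|R_j(t_s)\|^2}{g_j}\le\sum_{j\le d,\ j\notin\mathcal I}\frac{\lambda_j^3}{g_j}.
$$

By Eq. (A.15), the rows outside $\mathcal I$ account for the whole right side. Therefore $R_j(t_s)\to0$ for $j\in\mathcal I$, while $X_j(t_s)\to0$ for $j\notin\mathcal I$. This is the claimed limit.

For $s$ slightly below $\lambda_\mu^{-3}$, we have $f_j=\mathbb 1\{\gamma_j>1\}$. Then

$$
(1-f_j)^2+f_j^2/\gamma_j=\min\{1,1/\gamma_j\}\le2/(1+\gamma_j).
$$

Lemma A.3, Lemma 1 and the continuity of $Q_\mu$ give the factor four.

**Step 5: Proof of (b).** Fix $\nu$. Equations (A.11) and (A.13) give

$$
\int_0^t\big(\|R\|_F^2+\nu\|B\|_F^2\big)=\mathcal O(\sqrt t).
$$

By Eq. (A.7) and the monotonicity of $F$, we get $2F(t)-\Phi_d(0)=\mathcal O(t^{-1/2})$. So both $\|X-X[\mathbf 1]\|_F^2$ and $\|B\|_F^2$ are $\mathcal O(t^{-1/2})$.

The $d\times d$ block of $X[\mathbf 1]$ is invertible, so $W^{-\top}=BX^{-1}=\mathcal O(t^{-1/4})$. Equation (A.11) gives $\|W\|_F=\mathcal O(t^{1/4})$. This proves the claim on singular values. The lower bound on the risk is Lemma 1(a) applied to $X[\mathbf 1]$. ∎

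### A.5 Proof of Theorem 3

Compressing $K$ to the range of $W$ preserves $X$ and increases neither training loss. We may therefore identify the embedding space with that range and assume that $W$ has full row rank. Then

$$
\sigma_k\|B\|_F\le\|X\|_F\le\sigma_1\|B\|_F. \tag{A.16}
$$

Let $\Pi$ be the orthogonal projector onto the row space of $W\Lambda^{1/2}$. As $K$ varies, $B$ ranges over the linear space $\mathcal B=\{B:B\Pi=B\}$.

(a) Optimality and Eq. (A.16) give $C(X)\le\Phi_W(\nu/\sigma_k^2)$. The surrogate equals

$$
2\big(T-2\langle B,W\Lambda^{3/2}\rangle+\langle B,JB\rangle\big),
$$

so its minimizer on $\mathcal B$ is $B=J^{-1}W\Lambda^{3/2}\Pi$. We also have

$$
0\preceq W^\top J^{-1}W\preceq W^\top(\nu I+g_{d_0}WW^\top)^{-1}W .
$$

It follows that

$$
\|X\|_F^2\le\lambda_1^3\|W^\top J^{-1}W\|_F^2\le\lambda_1^3\sum_{i=1}^k\frac{\sigma_i^4}{(g_{d_0}\sigma_i^2+\nu)^2}.
$$

Now use $\mathcal R\le C(X)+\mu\|X\|_F^2$.

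(b) Let $E(B)=G^{1/2}W^\top B-G^{-1/2}\Lambda^{3/2}$. By Eq. (A.3), $C=\Phi_{d_0}(0)+\|E(B)\|_F^2$. On $\mathbb R^{d_0\times d_0}\times\mathcal B$, define a Euclidean norm and a self-adjoint operator $S$ by

$$
\|(E,B)\|^2=\|E\|_F^2+\nu\|B\|_F^2,\qquad \big\langle(E,B),S(E,B)\big\rangle=\|E\|_F^2+\mu\|W^\top B\|_F^2 .
$$

By Eq. (A.16), the spectrum of $S$ lies between $c_-=\min\{1,\mu\sigma_k^2/\nu\}$ and $c_+=\max\{1,\mu\sigma_1^2/\nu\}$.

The surrogate solution $\hat u$ is the point of least norm in the affine space $\{(E(B),B):B\in\mathcal B\}$. For every $u$ in that space,

$$
\|\hat u\|^4=\langle\hat u,u\rangle^2\le\langle\hat u,S^{-1}\hat u\rangle\langle u,Su\rangle .
$$

Lemma A.1 then gives $\langle\hat u,S\hat u\rangle\le\frac{(1+\chi)^2}{4\chi}\langle u,Su\rangle$, where $\chi=c_+/c_-=\chi(\nu)$. Adding $\Phi_{d_0}(0)\ge0$ and minimizing over $u$, we get

$$
Q_\mu(X)\le\frac{(1+\chi)^2}{4\chi}\Phi_W(\mu).
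$$

Lemma 1 gives the claim for the surrogate.

For the minimax loss, define $c_\pm$ with $\nu'$ in place of $\nu$. Lemma 1 and Eq. (A.16) give $c_-\mathcal L\le Q_\mu\le2c_+\mathcal L$. A minimizer of $\mathcal L$ thus satisfies $\mathcal R\le Q_\mu\le2\chi(\nu')\Phi_W(\mu)\le4\chi(\nu')\mathcal R^*_W$.

(c) Let $\tau=(\kappa-\kappa^{-1})/2$, and choose $W$ with

$$
(W^\top W)^{-1}=\begin{pmatrix}1+2\tau^2&\tau\\ \tau&1\end{pmatrix}.
$$

For this matrix, $\mathrm{Tr}^2/(4\det)=1+\tau^2=(\kappa+\kappa^{-1})^2/4$. So $W$ has condition number $\kappa$.

Let $N\to\infty$, and set $\eta=1/N$, $\Lambda=\mathrm{diag}(1,\eta)$ and $M=N$. Choose $\rho$ so that $\mu=\sqrt\eta$. Then $g_1=1+\mathcal O(\eta)$ and $g_2=2(1+\eta)\eta^2$.

The predictor $X=\mathrm{diag}(1,0)$ is realizable and has $C(X)=\mathcal O(\eta)=o(\mu)$. Lemma 1(a) therefore gives

$$
\mathcal R^*_W\le(1+o(1))\,\mu/2. \tag{A.17}
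$$

The surrogate solution satisfies $(G+\nu(W^\top W)^{-1})X=\Lambda^{3/2}$. Read off the $(2,1)$ entry, and use $(S^{-1})_{22}\ge1/S_{22}$ for $S\succ0$. This gives

$$
X_{21}=-\frac{\nu\tau}{g_2+\nu}X_{11},\qquad X_{22}\ge\frac{\eta^{3/2}}{g_2+\nu}.
$$

If $\nu\le\eta^{7/4}$, then $Q_\mu(X)/\mu\ge X_{22}^2\to\infty$, uniformly in $\nu$.

If $\nu>\eta^{7/4}$, then $\nu/(g_2+\nu)\to1$ uniformly. Since $G\succeq\Lambda^2$, we have $C(X)\ge\|\Lambda X-\Lambda^{1/2}\|_F^2\ge(1-X_{11})^2$. Hence

$$
Q_\mu(X)\ge(1-X_{11})^2+\mu\big(1+\tau^2-o(1)\big)X_{11}^2\ge\big(1+\tau^2-o(1)\big)\mu ,
$$

where the last step minimizes over $X_{11}$ and uses $\mu\to0$.

In both cases, $\mathcal R(\theta_\epsilon)\ge(1+\tau^2-o(1))\mu/2$, uniformly in $\epsilon$. Comparing with Eq. (A.17) proves (c). ∎
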